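# An Elementary Convergence Proof for Sums of Squares Relaxations of Polynomial Semidefinite Programs over the Unit Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima introduced sums of squares relaxations for a polynomial SDP (semidefinite program) with a unit ball constraint. He proved that their optimal values converge to that of the polynomial SDP, even when the matrix multiplier uses only products of monomials occurring in the constraint matrix. His proof relies on Putinar's Positivstellensatz. We give a short proof of the same theorem that assumes no Positivstellensatz. A known penalty argument reduces the theorem to representing, by sums of squares, a polynomial $f$ with $0<f\le 1$ on the ball. A dimension count yields such a representation of $1-(1-f)^{2N}$ for large $N$, and a one-line identity then halves the exponent until $f$ itself is reached.

**Key words.** Polynomial Matrix Inequality, Sums of Squares Relaxation, Positivstellensatz, Penalty Function, Repeated Squaring.

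## 1 Introduction

In a polynomial SDP, one minimizes a real polynomial $a(x)$ over the points $x\in\mathbb R^n$ at which a symmetric matrix $A(x)$ with polynomial entries is positive semidefinite. Kojima [7] added the constraint that $x$ lie in the unit ball $B$, and constructed a sequence of SOS (sum of squares) relaxations of this problem. His main result, Theorem 4.3 of [7], says that their optimal values converge to the optimal value of the problem. It needs no constraint qualification, and it allows the multiplier of $A(x)$ to be restricted to products of monomials of $A(x)$.

The aim of this paper is a short proof of that theorem from first principles. We use linear algebra, the compactness of $B$, and the invariance of the surface measure of a sphere under orthogonal maps.

The proof in [7] has two parts. The first removes the matrix constraint by a penalty function. The second cites Putinar [11] for the following theorem, which goes back to Cassier [4].

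$(*)$ *Every polynomial that is strictly positive on $B$ has the form $\widehat w(x)+\widetilde w(x)(1-x^Tx)$, where $\widehat w$ and $\widetilde w$ are sums of squares of polynomials.*

The first part can be done in a few lines by a monotonicity argument, which Grimm, Netzer and Schweighofer [6, Theorem 4] gave for scalar constraints. The difficulty lies in $(*)$. It cannot be avoided, since $(*)$ is the case $A(x)=O$ of Kojima's theorem.

Four main approaches to $(*)$ are known. The functional analytic approach [4, 11] separates a polynomial from a convex cone and represents the separating functional by a measure, in [11] through the spectral theorem for commuting operators. The algebraic approach [8, 9] rests on the representation theorem for Archimedean preorderings. Its usual proof takes a maximal cone, constructs a homomorphism into $\mathbb R$ from it, and removes a denominator. The kernel approach [5, 14] diagonalizes an integral operator by orthogonal polynomials, estimates its eigenvalues and inverts it. The constructive approach of Schweighofer [13], simplified by Averkov [1], is based on Pólya's theorem; see Scherer and Hol [12] for polynomial matrices. The most elementary earlier proof known to us is that of [1]. It extends positivity to a surrounding polytope, lifts the polytope into a simplex, homogenizes, applies Pólya's theorem, and converts the resulting products of linear factors into the required form.

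Our proof of $(*)$ uses none of these steps. Scale $f$ so that $h=1-f$ satisfies $0\le h<1$ on $B$. The powers $h^N$ decay exponentially, while the spaces of polynomials containing them grow only polynomially in dimension. This alone gives a representation of $1-h^{2N}$. The identity $2(1-g)=(1-g)^2+(1-g^2)$ then leads back to $1-h=f$.

The ingredients have their own history. The penalty function is Kojima's, and our treatment of it is that of [6], applied to eigenvalues. The dimension count uses the classical fact that the squares of an orthonormal basis of polynomials on a sphere add up to a constant [15, Chapter IV]. Barvinok [2] applied such a count to powers of a polynomial to compare its maximum with its $L^{2k}$ norms, and this is the closest precedent we know. Exponential decay is played against polynomial growth in Newman's proof of Wiener's lemma [10], and SOS bounds for a polynomial are derived from its powers in [3]. The identity above is standard (see, for example, (3.5) of [17]), as is the passage between a ball and a sphere. Our contribution is to combine these into the direct proof of $(*)$ in Section 3, which to our knowledge is new.

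Section 2 fixes notation, and Section 3 proves $(*)$. Section 4 treats the penalty function and proves Kojima's theorem (Theorem 4.2). Section 5 records the consequence for the primal SDP relaxations.

## 2 Polynomial SDPs and sums of squares

### 2.1 Symbols and notation

We write $\mathbb Z_+$ for the nonnegative integers, and $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ for $\alpha\in\mathbb Z_+^n$. For real matrices, $M\bullet M'=\operatorname{Trace}(M^TM')$, and $M\succeq O$ means that $M$ is symmetric positive semidefinite. A finite set $\mathcal F\subset\mathbb Z_+^n$ is a *support* of a polynomial matrix $F(x)$ if $F(x)=\sum_{\alpha\in\mathcal F}F_\alpha x^\alpha$, where zero coefficients are allowed.

Fix a real polynomial $a(x)$ and a symmetric $m\times m$ polynomial matrix $A(x)$ with a support $\mathcal A$. Let $B=\{x\in\mathbb R^n: x^Tx\le1\}$. Our problem is

$$P_0:\quad\text{minimize } a(x)\ \text{ subject to }\ x\in C=\{x\in B: A(x)\succeq O\}.$$

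Its optimal value is $\zeta_0^*$, with $\zeta_0^*=+\infty$ if $C$ is empty.

### 2.2 Cones of sums of squares

For a nonempty finite set $\mathcal G\subset\mathbb Z_+^n$, define as in [7]

$$\Sigma^{m\times m}(\mathcal G)=\Big\{\sum_{\alpha,\beta\in\mathcal G}V_{\alpha\beta}\,x^{\alpha+\beta}\ :\ V=(V_{\alpha\beta})\succeq O\Big\},$$

where the blocks $V_{\alpha\beta}$ are $m\times m$. For $m=1$ we write $\Sigma(\mathcal G)$. Each member of this convex cone is positive semidefinite at every $x$. If an $m\times m$ polynomial matrix $G(x)$ has support $\mathcal G$, then $G(x)^TG(x)$ belongs to the cone: take $V_{\alpha\beta}=G_\alpha^TG_\beta$.

Let $\Sigma$ be the set of finite sums of squares of real polynomials in $x$, and define the convex cone

$$Q=\{\widehat w(x)+\widetilde w(x)(1-x^Tx)\ :\ \widehat w,\widetilde w\in\Sigma\}.$$

## 3 A repeated squaring approach

We first show that $1-g^2\in Q$ when $g$ is small on $B$. What matters is that the smallness required depends only polynomially on the degree of $g$.

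**Lemma 3.1.** *Let $g(x)$ be a real polynomial of degree at most $d$ such that $(d+1)^{n+1}g(x)^2\le1$ for every $x\in B$. Then $1-g^2\in Q$.*

*Proof:* The ball $B$ is the projection of the sphere
$$S=\{z=(x,t)\in\mathbb R^{n+1}: x^Tx+t^2=1\}.$$
Let $\sigma$ be the surface measure of $S$, normalized to total mass $1$. Let $E$ be the space of functions on $S$ given by polynomials in $z$ of degree at most $d$, with the inner product $\int_S uv\,d\sigma$. Counting monomials gives $D=\dim E\le(d+1)^{n+1}$. Regard $g$ as an element of $E$, and choose an orthonormal basis $e_1,\dots,e_D$ of $E$ with $g=ce_1$ for some $c\in\mathbb R$. By hypothesis, $c^2=\int_S g^2\,d\sigma\le1/D$.

An orthogonal map $R$ of $\mathbb R^{n+1}$ preserves both degrees and $\sigma$, so the functions $e_i(Rz)$ also form an orthonormal basis of $E$. Two orthonormal bases differ by an orthogonal matrix, whence $\sum_i e_i(Rz)^2=\sum_i e_i(z)^2$. As $R$ is arbitrary, $\sum_i e_i^2$ is constant on $S$, and integration shows that the constant is $D$. Therefore

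$$1-g^2=\Big(\frac1D-c^2\Big)e_1^2+\frac1D\sum_{i=2}^D e_i^2\qquad\text{on } S.$$

The coefficients are nonnegative, so $1-g^2$ is a sum of squares of polynomials on $S$. Replacing $t^2$ by $1-x^Tx$ in these polynomials, we obtain polynomials $u_i(x)$ and $v_i(x)$ with

$$1-g(x)^2=\sum_{i=1}^D\big(u_i(x)+t\,v_i(x)\big)^2\qquad\text{on } S.$$

For $x\in B$, average this over $t=\pm\sqrt{1-x^Tx}$ to get

$$1-g(x)^2=\sum_{i=1}^D u_i(x)^2+(1-x^Tx)\sum_{i=1}^D v_i(x)^2.$$

Polynomials that agree on $B$ are identical, so $1-g^2\in Q$. ∎

We can now prove $(*)$.

**Theorem 3.2.** *If a real polynomial $f(x)$ is strictly positive on $B$, then $f\in Q$.*

*Proof:* After scaling, we may assume $f\le1$ on $B$. Then $h=1-f$ satisfies $0\le h\le\rho$ on $B$ for some $\rho<1$. Let $d$ be the degree of $f$, and let $N$ be a power of two so large that

$$(Nd+1)^{n+1}\rho^{2N}\le1. \tag{1}$$

Lemma 3.1, applied to $h^N$, gives $1-h^{2N}\in Q$. For any polynomial $g$, the identity

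$$1-g=\tfrac12(1-g)^2+\tfrac12(1-g^2) \tag{2}$$

shows that $1-g^2\in Q$ implies $1-g\in Q$. Taking $g=h^N,h^{N/2},\dots,h$ in turn, we arrive at $f=1-h\in Q$. ∎

## 4 A dual approach

### 4.1 A monotone penalty function

Since $B$ is compact, we can choose $\omega>0$ such that no eigenvalue of $A(x)$ exceeds $\omega$ for $x\in B$. We use Kojima's multipliers

$$W_q(x)=\big(I-A(x)/\omega\big)^{2q}\qquad(q=1,2,\dots)$$

and argue as in [6].

**Lemma 4.1.** *For every real $\eta<\zeta_0^*$, there is a $q$ such that $f_q(x)=a(x)-\eta-W_q(x)\bullet A(x)$ is strictly positive on $B$.*

*Proof:* Let $x\in B$, and let $\mu_1,\dots,\mu_m$ be the eigenvalues of $A(x)$. Then

$$f_q(x)=a(x)-\eta+\sum_{i=1}^m(-\mu_i)(1-\mu_i/\omega)^{2q}.$$

Each term of the sum is nondecreasing in $q$. It tends to $0$ if $0\le\mu_i\le\omega$, and to $+\infty$ if $\mu_i<0$. Hence $f_q(x)$ is nondecreasing in $q$, with limit $a(x)-\eta>0$ if $x\in C$ and limit $+\infty$ otherwise. The compact sets $\{x\in B: f_q(x)\le0\}$ are therefore nested and have empty intersection, so one of them is empty. ∎

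### 4.2 Convergence of the SOS relaxations

Let $\mathcal A^{(q)}$ be the set of sums of at most $q$ elements of $\mathcal A$, where repetitions and the empty sum $0$ are allowed. Let $\{\mathcal G_p\}$, $\{\widetilde{\mathcal G}_p\}$ and $\{\widehat{\mathcal G}_p\}$ $(p\in\mathbb Z_+)$ be sequences of nonempty finite subsets of $\mathbb Z_+^n$ such that

$$
\left.\begin{array}{l}
\mathcal G_p\subset\mathcal G_{p+1},\quad \widetilde{\mathcal G}_p\subset\widetilde{\mathcal G}_{p+1},\quad \widehat{\mathcal G}_p\subset\widehat{\mathcal G}_{p+1}\quad(p\in\mathbb Z_+),\\[4pt]
\mathcal A^{(q)}\subset\bigcup_p\mathcal G_p\quad(q\in\mathbb Z_+),\qquad \bigcup_p\widetilde{\mathcal G}_p=\bigcup_p\widehat{\mathcal G}_p=\mathbb Z_+^n.
\end{array}\right\}\tag{3}
$$

These are conditions (8) and (9) of [7]. In particular, the sets $\mathcal G_p$ need not exhaust $\mathbb Z_+^n$. The $p$th SOS relaxation is

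$$
\begin{array}{lll}
\widehat\Lambda_p: & \text{maximize} & \eta\\
& \text{subject to} & a(x)-\eta=W(x)\bullet A(x)+\widetilde w(x)(1-x^Tx)+\widehat w(x),\\
& & W\in\Sigma^{m\times m}(\mathcal G_p),\quad \widetilde w\in\Sigma(\widetilde{\mathcal G}_p),\quad \widehat w\in\Sigma(\widehat{\mathcal G}_p),
\end{array}
$$

where the equation is an identity of polynomials. Let $\eta_p^*$ be the supremum of the feasible values of $\eta$, with $\eta_p^*=-\infty$ if there are none. The next statement is Theorem 4.3 of [7].

**Theorem 4.2.** *Assume (3). Then $\eta_p^*\le\zeta_0^*$ for every $p$, and $\eta_p^*\to\zeta_0^*$ as $p\to\infty$.*

*Proof:* The right hand side of the identity in $\widehat\Lambda_p$ is nonnegative on $C$, so $\eta_p^*\le\zeta_0^*$.

Let $\eta<\zeta_0^*$ be real. By Lemma 4.1 and Theorem 3.2, there are $q$ and $\widetilde w,\widehat w\in\Sigma$ such that

$$a(x)-\eta=W_q(x)\bullet A(x)+\widetilde w(x)(1-x^Tx)+\widehat w(x).$$

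Here $W_q=G^TG$, where $G=(I-A/\omega)^q$ has the finite support $\mathcal A^{(q)}$. The polynomials whose squares make up $\widetilde w$ and $\widehat w$ also involve only finitely many monomials. By (3), $(\eta,W_q,\widetilde w,\widehat w)$ is thus feasible for $\widehat\Lambda_p$ for all large $p$. Hence $\eta_p^*\ge\eta$ for all large $p$. Since $\eta<\zeta_0^*$ was arbitrary, the theorem follows. ∎

## 5 A primal approach

Let $b_{\mathcal G}$ be the column vector of the monomials $x^\alpha$ $(\alpha\in\mathcal G)$, and let $M_{\mathcal G}=b_{\mathcal G}b_{\mathcal G}^T$. The primal relaxation in Section 5 of [7] replaces each nonconstant monomial by a real variable. This amounts to applying, entry by entry, a linear functional $L$ on polynomials with $L(1)=1$. Let $\theta_p^*$ be its optimal value, that is, the infimum of $L(a)$ over all such $L$ with

$$L\big(M_{\mathcal G_p}\otimes A\big)\succeq O,\qquad L\big((1-x^Tx)M_{\widetilde{\mathcal G}_p}\big)\succeq O,\qquad L\big(M_{\widehat{\mathcal G}_p}\big)\succeq O,$$

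where $\otimes$ is the Kronecker product. The usual weak duality argument gives the following.

**Corollary 5.1.** *Assume (3). Then $\eta_p^*\le\theta_p^*\le\zeta_0^*$ for every $p$, and $\theta_p^*\to\zeta_0^*$ as $p\to\infty$.*

*Proof:* Evaluation at any point of $C$ is a feasible $L$, so $\theta_p^*\le\zeta_0^*$. Now apply a feasible $L$ to the identity in $\widehat\Lambda_p$. If $W$ is given by $V\succeq O$, then $L(W\bullet A)=V\bullet L(M_{\mathcal G_p}\otimes A)\ge0$. The other two terms are nonnegative for the same reason. Hence $L(a)\ge\eta$, so $\theta_p^*\ge\eta_p^*$, and Theorem 4.2 gives the convergence. ∎

## 6 Concluding discussions

We have proved Kojima's convergence theorem under its original hypotheses, including the restriction on the support of the matrix multiplier. The proof also covers an empty feasible region, in which case the relaxation values tend to $+\infty$. The Positivstellensatz cited in [7] is replaced by Lemma 3.1 and the identity (2).

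The proof of Theorem 3.2 is constructive. It takes one Gram–Schmidt orthogonalization and $1+\log_2N$ applications of (2). Both terms of the resulting representation have degree at most $2Nd$, where $N$ is any power of two satisfying (1) with $\rho=1-\min_Bf/\max_Bf$. We have not tried to optimize this bound, and a better dependence on $\rho$ is known [14]. Since the exponent $q$ in Lemma 4.1 comes from compactness, we claim no rate of convergence for $\eta_p^*$. For scalar constraints, sharp rates are obtained in [17] by a much longer argument that starts from Stengle's Positivstellensatz. They are also announced in [16], with formal proofs that we have not examined.
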